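# Multiplayer Two-Car Reach-Avoid Games at Long Range: A Dominance Region Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the planar reach-avoid game in which any number of faster Dubins cars protect a closed convex region from one evader that is also a Dubins car. Each pursuer either has at least the lateral acceleration of the evader, in which case its capture radius may be zero, or has a capture radius above an explicit bound. The initial distance $L$ from the evader to the nearest pursuer exceeds a threshold that depends only on the vehicle parameters. We prove that the pursuers win if and only if the goal misses the evader's dominance region, and that the value of the game is the distance between these two sets. The only exception arises when a pursuer initially points within an angle $O(1/L)$ of directly away from the interception point. The value formula then holds up to $O(1/L)$, and this order is sharp. Outside the exception, at most four pursuers are needed to win, and four can be necessary. For one pursuer with point capture, the result is false without the acceleration condition.

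## 1 Introduction

*Problem motivation and description:* When aircraft or boats defend a region against a vehicle of the same kind, neither side can turn instantaneously. We consider several Dubins-car pursuers that protect a convex region from one Dubins-car evader. The evader can safely reach any point at which it arrives before every pursuer could. We ask whether this is the best it can do, although it may feint and dodge, and how many pursuers are needed to hold it to this outcome.

*Literature review:* For simple-motion players the answer is known. The geometric method of Isaacs [1] and the parallel pursuit of Petrosyan [2] show that the dominance region decides the game. Feedback, nonanticipative and sampled versions are given in [3], [4] and [5]. A convex goal in space requires at most three pursuers per evader [6].

Turn-limited pursuers against simple-motion evaders are treated in [7] and in [8], which is our starting point. Yan et al. [8] align each pursuer with an interception point and then track this point. For a speed ratio above three and a capture radius sufficiently larger than the turning radius, they obtain a sufficient winning condition, which never involves more than two pursuers. Their condition spends a worst-case margin on the alignment. They leave two-car dynamics for future work.

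Much of the work on the game of two cars concerns capture without a goal. Cockayne [9] proved that point capture is possible from all states exactly when the pursuer is faster and has at least the evader's lateral acceleration. Time-optimal feedback for a distant, superior pursuer is studied in [10]. With a goal, dominance regions of two Dubins cars are used in [11] to design a defense algorithm, and grid methods [12] apply to small instances. We know of no earlier necessary and sufficient analytical winning condition for teams in the two-car reach-avoid game.

*Contributions:* We assume a closed convex goal, faster pursuers that satisfy Assumption 1 below, and a sufficiently large initial range $L$.

1. For all headings, the value is within $O(1/L)$ of the distance from the dominance region to the goal. If no pursuer points almost directly away from the interception point, the two are equal and the dominance region decides the winner (Theorem 1).
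2. In the latter case four pursuers suffice, and two suffice unless the evader points almost directly away from the interception point. The bound of four is attained (Theorem 2).
3. For one pursuer with point capture, neither Cockayne's acceleration condition nor the restriction on the pursuer's heading can be removed (Theorem 3).

The strategy has two phases, like the one in [8]. The new point is that the first phase needs no margin. Any deviation from its best initial turn costs the evader more than the correction costs the pursuers.

*Paper organization:* Section 2 states the problem, and Section 3 describes the dominance region. Section 4 gives one estimate for each side of the game. Section 5 proves the main theorem, Section 6 shows that it is sharp, and Section 7 concludes.

*Notation:* Let $e(\theta)=(\cos\theta,\sin\theta)$, let $x^\perp$ be the counterclockwise rotation of $x$ by $\pi/2$, and let $s_+=\max\{s,0\}$. The Euclidean norm is $|\cdot|$, and $d(\cdot,\cdot)$ is the distance between points or sets. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the vehicle parameters, as does the meaning of "large $L$".

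## 2 Problem Statement

### 2.1 Two-car reach-avoid games

We choose units in which the evader $E$ has speed one and minimum turning radius one. Pursuer $P_i$, $1\le i\le N_p$, has speed $\alpha_i>1$, minimum turning radius $\kappa_i>0$ and capture radius $r_i\ge0$. The dynamics are
$$
\dot x_E=e(\theta_E),\quad \dot\theta_E=w,\qquad \dot x_{P_i}=\alpha_ie(\theta_i),\quad \dot\theta_i=\alpha_iu_i/\kappa_i,
$$
with measurable controls $w,u_i\in[-1,1]$. Unless stated otherwise, $x_E(0)=0$ and $\theta_E(0)=0$. We write $p_i=x_{P_i}(0)$ and $L=\min_i|p_i|$. The *nose* of $P_i$ is the point $x_{P_i}+r_ie(\theta_i)$.

Capture occurs at the first time $t_c\le\infty$ at which $|x_E-x_{P_i}|\le r_i$ for some $i$. The goal $\Omega$ is a nonempty closed convex set. The evader wins if $x_E(t)\in\Omega$ for some $t<t_c$. Otherwise the pursuers win.

**Assumption 1** (Pursuer parameters). Each pursuer satisfies at least one of
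$$
\text{(A)}\quad \alpha_i^2/\kappa_i\ge1,\qquad\qquad \text{(B)}\quad r_i/\kappa_i\ge 2/\sqrt{\alpha_i^2-1}.
$$

Condition (A) is Cockayne's comparison of lateral accelerations, and it allows $r_i=0$. Condition (B) allows less agile pursuers. It holds whenever $\alpha_i>3$ and $r_i>\kappa_i$.

### 2.2 Information structure

The pursuers use nonanticipative strategies: their controls on $[0,t]$ depend only on the evader's control on $[0,t]$. Thus they may use the evader's current input, as in [7, 8]. The value of the game is
$$
V=\sup_{\text{strategies}}\ \inf_w\ \inf_{0\le t<t_c}d(x_E(t),\Omega).
$$

## 3 Dominance Region and Arrival Times

This section expresses the dominance region through arrival times and then approximates these times by smooth functions.

### 3.1 Dominance region

**Definition 1** (Dominance region and safe distance). The *dominance region* $\mathbb D$ is the set of points that the evader can reach with an open-loop control such that no pursuer controls capture it at or before its arrival. The *safe distance* is $\varrho=d(\mathbb D,\Omega)$. An *interception point* is a point $x_I\in\overline{\mathbb D}$ with $d(x_I,\Omega)=\varrho$.

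By definition $V\le\varrho$, and the evader wins if $\Omega$ meets $\mathbb D$.

Let $T_E(x)$ be the least time in which $E$ can reach $x$. Let $T_i(x)$ be the least time in which $P_i$ can come within $r_i$ of $x$. Away from the cars, these times are given by the following classical result [13, 14].

**Lemma 1** (Shortest path to a point). Let a point be farther than $2\kappa$ from a car with turning radius $\kappa$. A shortest path to it, with free final heading, is a full-rate turn of less than one revolution followed by a segment. The turn is toward the side containing the point, or to either side if the point is on the car's axis.

On each side, the gradient of the path length is the unit vector along the final segment, and the two lengths agree on the axis. Hence $T_E$ is locally $1$-Lipschitz for $|x|>2$, and $T_i$ is locally $1/\alpha_i$-Lipschitz for $|x-p_i|>2\kappa_i+r_i$. A nearby point can be reached by first driving away from it, so for all $x$,
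$$
|x|\le T_E(x)\le|x|+C,\qquad |x-p_i|-r_i\le\alpha_iT_i(x)\le|x-p_i|+C. \tag{1}
$$

The next lemma does not need Assumption 1.

**Lemma 2** (Explicit dominance region). For large $L$,
$$
\mathbb D=\{x: T_E(x)<T_i(x)\text{ for all }i\}. \tag{2}
$$
This set is open, contains $\{|x|\le cL\}$, lies in $\{|x|\le CL\}$, and has distance at least $L/3$ from every $p_i$.

*Proof.* If $T_E(x)\le T_i(x)$, then (1) gives
$$
\alpha_i|x|\le|x-p_i|+C, \tag{3}
$$
and hence $|x-p_i|\ge L/3$.

Let $y(\cdot)$ be a path as in Definition 1. The function $T_i(y(s))-s$ is positive at $s=0$. As long as it is positive, $y(s)$ satisfies (3) and thus lies where $T_i$ is continuous. The function cannot vanish, because $P_i$ could then capture at time $s$. It therefore stays positive, which proves one inclusion in (2).

Conversely, let $t=T_E(x)<T_i(x)$ for all $i$, and let $y(\cdot)$ be a fastest path to $x$. We have $|y(s)-p_i|\ge L-s$, and also $|y(s)-p_i|\ge|x-p_i|-(t-s)\ge s-C$. So the path stays at distance at least $L/3$ from $p_i$, and
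$$
T_i(y(s))\ge T_i(x)-(t-s)/\alpha_i>s\qquad(0\le s\le t).
$$
Thus $x\in\mathbb D$. The remaining claims follow from (1), (3) and continuity. ∎

### 3.2 Smooth branches

*Maneuver* $\phi$ means turning at full rate through the signed angle $\phi$ and then driving straight. Let
$$
S(\phi)=|\phi|-\sin|\phi|.
$$
This is a $C^2$ function with $|S'|\le2$.

Consider a car with parameters $(\alpha,\kappa,r)$, initial position $p$ and initial heading $\theta$. The evader is the case $(1,1,0)$. Put $f=e(\theta+\phi)$. Integrating the dynamics shows that, once the turn is complete, the nose is at
$$
p+\big(\alpha t+r-\kappa S(\phi)\big)f-\kappa S'(\phi)f^\perp. \tag{4}
$$

Let $x_0=p+|x_0-p|\,e(\theta+\psi)$, where $|x_0-p|\ge cL$ and $|\psi|\le3\pi/2$. The *branch* associated with the bearing $\psi$ is
$$
\hat T(x)=\frac1\alpha\max_{|\phi-\psi|\le1}\big\{e(\theta+\phi)\cdot(x-p)+\kappa S(\phi)-r\big\}. \tag{5}
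$$

**Lemma 3** (Branches). Fix $R>0$, and let $L$ be large in terms of $R$. On $|x-x_0|\le R$, the following statements hold with constants independent of $R$.

1. The maximizer $\phi(x)$ is unique, and $|\phi(x)-\psi|\le C(1+|x-x_0|)/L$. Maneuver $\phi(x)$ brings the nose to $x$ at time $\hat T(x)$.
2. The branch is $C^2$. With $f=e(\theta+\phi(x))$,
$$
\nabla\hat T=\frac f\alpha,\qquad \nabla^2\hat T=\frac{f^\perp f^{\perp\top}}{\alpha(\alpha\hat T+O(1))},\qquad \nabla^2(\hat T^2)=\frac2{\alpha^2}I+O(1/L). \tag{6}
$$
3. The least arrival time $T$ of the car satisfies
$$
T(x)\le\hat T(x)\le T(x)+C(|\phi(x)|-\pi)_+. \tag{7}
$$

*Proof.* The second derivative of the objective in (5) is $-\ell$, where $\ell=f\cdot(x-p)-\kappa\sin|\phi|\ge cL$. Its first derivative at $\psi$ is $O(1+|x-x_0|)$. This gives uniqueness and the bound on $\phi(x)$. The stationarity equation is $f^\perp\cdot(x-p)=-\kappa S'(\phi)$, so (4) equals $x$ at $t=\hat T(x)$.

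Implicit differentiation gives $\nabla\phi=f^\perp/\ell$, and $\ell=\alpha\hat T+O(1)$ at the maximizer. This proves (6).

The first inequality in (7) follows from statement 1. For the second, let $\tilde\phi\in[0,\pi]$ be the angle between $e(\theta)$ and $f$. At time $s$, any admissible heading makes an angle of at least $\tilde\phi-\alpha s/\kappa$ with $f$. Therefore the displacement along $f$ at a time $t\ge\pi\kappa/\alpha$ is at most $\alpha t-\kappa S(\tilde\phi)$. It follows that
$$
\alpha T\ge f\cdot(x-p)+\kappa S(\tilde\phi)-r.
$$
Finally, $S(\phi)-S(\tilde\phi)\le4(|\phi|-\pi)_+$. ∎

## 4 Estimates for One Pursuer and for the Evader

We show that a pursuer pays at most quadratically for a heading error, and that the evader pays at least quadratically for a deviation from a turn.

### 4.1 Guarding a half-plane

Fix one pursuer, omit its index, and fix a unit vector $n$. For a point $q\ne x_E$, let $a=(x_E-q)/|x_E-q|$ and
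$$
h_n(q,x_E)=\frac{n\cdot(\alpha^2x_E-q)+\alpha|x_E-q|}{\alpha^2-1}.
$$
This is the support function of the Apollonius disk of $q$ and $x_E$. We will take $q$ on the capture circle, a device also used for simple motion in [5]. Direct computation gives
$$
h_n>n\cdot x_E,\qquad \nabla_{x_E}h_n=\frac{\alpha(\alpha n+a)}{\alpha^2-1},\qquad \nabla_qh_n=-\frac{n+\alpha a}{\alpha^2-1}. \tag{8}
$$

**Lemma 4** (Half-plane guarding). Let the pursuer satisfy (A) or (B). Suppose that, at some time, its nose $q$ is farther from the evader than a sufficiently large constant. At this time, let $h_0=h_n(q,x_E)$, and let $\delta\in[0,\pi]$ be the angle between its heading and $n+\alpha a$. Then the pursuer can ensure
$$
n\cdot x_E<h_0+C\delta^2
$$
from this time until capture. Under (A), it also captures in finite time.

*Proof.* The pursuer first aligns itself with $n+\alpha a$. Under (B), it then keeps this alignment, in the spirit of [7, 8]. Under (A), it passes without loss to parallel pursuit [2, 9].

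Let $\delta_P$ be the angle between the pursuer's heading and $n+\alpha a$. Let $\delta_E$ be the angle between the evader's heading and $\alpha n+a$. These two vectors have the same norm $m\in[\alpha-1,\alpha+1]$. If $\dot q=\alpha e(\theta)$, then (8) gives
$$
\dot h_n=\frac{\alpha m}{\alpha^2-1}(\cos\delta_E-\cos\delta_P). \tag{9}
$$
Put $\omega=\alpha/\kappa$. At a large range, both $a$ and $n+\alpha a$ rotate at rates of at most $\omega/2$ during the next $4\pi/\omega$ time units.

*Alignment.* The pursuer turns at full rate toward $n+\alpha a$, with $q$ its nose. Then $\delta_P$ decreases to zero within time $2\delta/\omega$. The additional velocity $r\dot\theta\,e(\theta)^\perp$ of the nose has a nonnegative component along $n+\alpha a$, so it does not increase $h_n$. By (9), $h_n$ increases by at most $C\delta^2$. In view of (8), it remains to keep $h_n$ nonincreasing.

From now on, measure headings from $a$, and let $\Gamma(\chi)=\arcsin(\sin\chi/\alpha)$. This function is periodic and satisfies $|\Gamma'|\le1/\alpha$. Let $\psi_n$ and $\chi_n$ be the directions of $n+\alpha a$ and $\alpha n+a$. The first vector has a positive component along $a$, and comparing the components along $a^\perp$ gives $\psi_n=\Gamma(\chi_n)$.

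*Under (A).* Freeze the offset $q-x_P$, which has length $r$, so that (9) applies. Let $\psi$ and $\chi$ be the headings of the pursuer and the evader. Initially $\psi=\psi_n$, and by symmetry we may assume $\Gamma(\chi)\ge\psi_n$.

The pursuer turns left until $\psi=\Gamma(\chi)$. This takes at most time $2\pi/\omega$, because $\dot\psi\ge\omega/2$ and $|\Gamma|<\pi/2$. Meanwhile $\psi_n\le\psi\le\Gamma(\chi)$, so
$$
\delta_P\le|\Gamma(\chi)-\Gamma(\chi_n)|\le\delta_E. \tag{10}
$$

Afterwards the pursuer keeps $\psi=\Gamma(\chi)$. The velocity components of the two players along $a^\perp$ then agree, so $a$ is constant. The required turn rate is at most $1/\alpha$, and $1/\alpha\le\omega$ by (A). Inequality (10) still holds, so $\dot h_n\le0$ throughout. The distance $|x_E-q|$ decreases at the rate $\sqrt{\alpha^2-\sin^2\chi}-\cos\chi\ge\alpha-1$. Capture occurs no later than the time at which it vanishes.

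*Under (B).* Keep $q$ at the nose, and write $f=e(\theta)$. The vector $n+\alpha a$ rotates $k=\alpha\,a\cdot(n+\alpha a)/m^2>0$ times as fast as $a$. The rotation rate of $a$ is $a^\perp\cdot(\dot x_E-\alpha f-r\dot\theta f^\perp)/|x_E-q|$. Hence the feedback
$$
\dot\theta=\frac{k\,a^\perp\cdot(\dot x_E-\alpha f)}{|x_E-q|+kr\,a\cdot f}
$$
preserves $\delta_P=0$. Since $\alpha|\sin\psi_n|\le1$, it satisfies $|\dot\theta|\le2/(r\sqrt{1-\alpha^{-2}})\le\omega$. The additional velocity of the nose is orthogonal to $\nabla_qh_n$, so (9) gives $\dot h_n\le0$. ∎

### 4.2 Cost of deviating from a turn

Let $y_\chi(t)$ be the evader's position under maneuver $\chi$.

**Lemma 5** (Deviation cost). The following statements hold for every evader control $w$.

1. If $|\chi|\le\pi$ and $t>0$, then $\Delta=x_E(t)-y_\chi(t)$ satisfies
$$
e(\chi)\cdot\Delta\le-\frac{1-|\chi|/\pi}{2t}\,|\Delta|^2. \tag{11}
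$$
2. Fix $t_1\ge40$, and let $\chi^+,-\chi^-\in[7\pi/8,9\pi/8]$. There is a sign $\tau$, determined by $w$ on $[0,t_1]$, such that $\Delta=x_E(t_1)-y_{\chi^\tau}(t_1)$ satisfies
$$
e(\chi^\tau)\cdot\Delta\le-c\,(|\Delta|^2+b^\tau),\qquad b^\tau=\int_0^1(1-\tau w)\,dt. \tag{12}
$$
Here $c$ depends only on $t_1$.

*Proof.* For statement 1, assume $\chi\ge0$ and let $\theta^*(t)=\min\{t,\chi\}$. We claim that
$$
\cos(\chi-\theta^*)-\cos(\chi-\theta_E)\ge\tfrac12(1-\chi/\pi)\,|e(\theta^*)-e(\theta_E)|^2.
$$
This is immediate for $t\ge\chi$. For $t<\chi$, put $s=(t-\theta_E)/2\in[0,t]$. The left side equals $2\sin s\,\sin(\chi-t+s)$, and $\chi-t+s\in[s,\chi]$. The second sine is at least $\sin s$ if $\chi\le\pi/2$, and at least $\sin s\sin\chi$ otherwise. In both cases it is at least $(1-\chi/\pi)\sin s$. Since $|e(\theta^*)-e(\theta_E)|^2=4\sin^2s$, the claim follows. Integration and the Cauchy–Schwarz inequality give (11).

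For statement 2, let $s$ be the first exit time of $\theta_E$ from $(\chi^-+\pi/2,\ \chi^+-\pi/2)$. Then $s>1$, and $1-\cos(\chi^\pm-\theta_E)\ge1/4$ before time $s$.

Suppose that $s>38$. By (4), $e(\chi^+)\cdot y_{\chi^+}(t_1)\ge t_1-2\pi$. So for $\tau=+$ we have $e(\chi^+)\cdot\Delta\le2\pi-38/4<-1$. Since $|\Delta|\le2t_1$ and $b^+\le2$, this gives (12).

Suppose that $s\le38$. By symmetry, assume that the exit is at the upper end. Take $\tau=+$ and put $\mu=\int_0^s(1-w)\,dt\in[b^+,2t_1]$. Let $\tilde y$ follow the evader until time $s$, then turn left by $\pi/2$, and then drive straight. Its heading differs from that of $y_{\chi^+}$ by at most $\mu$, so $|\tilde y(t_1)-y_{\chi^+}(t_1)|\le t_1\mu$.

Along both paths, the integral of $(1-\cos(\chi^+-\theta))\dot\theta$ equals $S(\chi^+)$. Therefore
$$
e(\chi^+)\cdot\big(y_{\chi^+}(t_1)-\tilde y(t_1)\big)=\int_0^s\big(1-\cos(\chi^+-\theta_E)\big)(1-w)\,dt\ge\mu/4.
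$$
Statement 1, applied from time $s$ with the angle $\pi/2$, gives
$$
e(\chi^+)\cdot(\tilde y(t_1)-x_E(t_1))\ge|\tilde y(t_1)-x_E(t_1)|^2/(4t_1).
$$
Adding the two inequalities and using $|\Delta|^2\le2|\tilde y(t_1)-x_E(t_1)|^2+4t_1^3\mu$ proves (12). ∎

## 5 Winning Conditions and Coalition Reduction

We now combine these estimates. The constant $C_0$ in the next definition is supplied by Theorem 1.

**Definition 2** (Facing away). A car *faces away* from $x_I$ if the angle between its initial heading and the direction from the car to $x_I$ exceeds $\pi-C_0/L$.

**Theorem 1** (Winning condition, value and coalition size). Under Assumption 1, there are constants $C_0$ and $L_0$, depending only on the vehicle parameters, with the following property. Let $\Omega$ be any nonempty closed convex set, and consider any initial state with $L\ge L_0$. If $\Omega$ meets $\mathbb D$, the evader wins. Otherwise, let $x_I$ be an interception point.

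1. For all headings, $\varrho-C_0/L\le V\le\varrho$.
2. If no pursuer faces away from $x_I$, then the pursuers win and $V=\varrho$. A single strategy involving at most four pursuers wins and attains the value. It captures in finite time if these pursuers satisfy (A).
3. If, in addition, the evader does not face away from $x_I$, then at most two pursuers are involved.

*Proof.* For each competitive turning direction of the evader, we find an interception point and at most two pursuers responsible for it. The pursuers head for these points during a fixed opening period, after which each guards a half-plane. Lemma 5 pays for the errors made during the opening.

Only the lower bounds on $V$ and the winning strategies need proof. Assume that $\Omega\cap\mathbb D=\emptyset$. Then $x_I\notin\mathbb D$, so Lemma 2 gives $cL\le|x_I|\le CL$, $|x_I-p_i|\ge L/3$ and $T_E(x_I)\le T_i(x_I)$.

*Step 1: choice of branches.* Let $U$ be the closed disk of radius $R$ about $x_I$, where the constant $R$ is chosen in Step 2. For each pursuer, let $\hat T_i$ be the branch on $U$ whose bearing lies in $[-\pi,\pi]$. Denote its turn angle by $\phi_i(x)$. Lemma 3 gives
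$$
T_i\le\hat T_i\le T_i+C(1+|x-x_I|)/L\quad\text{on }U. \tag{13}
$$

By symmetry, assume that the evader's bearing $\psi$ to $x_I$ lies in $[0,\pi]$. For a constant $M$, we distinguish two cases.

- **Case I:** $\psi\le\pi-M/L$. We use only the evader branch $T^+$ with bearing $\psi$.
- **Case II:** $\psi>\pi-M/L$. We also use the branch $T^-$ with bearing $\psi-2\pi$.

In Case I, none of the constants below depends on $M$. This case determines $M$ in Step 5, and the constants in Case II may then depend on it. For each branch in use, (7) gives
$$
T_E\le T^\tau\ \text{ on }U,\qquad T^\tau(x_I)\le T_E(x_I)+C/L. \tag{14}
$$

*Step 2: one interception point for each branch.* Define
$$
D^\tau=\{x\in U: T^\tau(x)<\hat T_i(x)\text{ for all }i\}.
$$
On $U$, both $T^\tau-\hat T_i$ and $T^\tau-T_i$ decrease at a rate of at least $c$ in the direction $-x_I/|x_I|$. This follows from (6), the Lipschitz bound on $T_i$, and $\alpha_i>1$. By (13) and (14), $D^\tau$ thus contains a point within $C/L$ of $x_I$.

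Let $x^\tau$ minimize $d(\cdot,\Omega)$ on $\overline{D^\tau}$, with minimum $\varrho^\tau$. Then $\varrho^\tau\le\varrho+C/L$.

Put $s=|x^\tau-x_I|$ and $z=(x^\tau+x_I)/2$. By (6), the function $F_i=(T^\tau)^2-\hat T_i^2$ satisfies $\nabla^2F_i\succeq cI$ on $U$. Also $F_i(x^\tau)\le0$ and $F_i(x_I)\le C$. Hence $F_i(z)\le C-cs^2$. Using (13), (14) and $cL\le T^\tau(z)\le CL$, we obtain
$$
T_i(z)-T_E(z)\ge\frac{cs^2-C(1+s)}L\qquad\text{for all }i.
$$
The functions $T_i-T_E$ are $2$-Lipschitz near $U$. If the right side is positive, $\mathbb D$ therefore contains the open disk about $z$ whose radius is half of it. In that case, convexity of $d(\cdot,\Omega)$ gives
$$
\varrho+\frac{cs^2-C(1+s)}{2L}\le d(z,\Omega)\le\varrho+\frac CL.
$$
Either way, $s$ is bounded by a constant independent of $R$. We fix $R$ larger than this constant plus one, so that $x^\tau$ is interior to $U$.

By (13), (14) and the decrease noted above, $x^\tau$ is within $C/L$ of $\mathbb D$. Thus
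$$
\varrho^\tau\ge\varrho-C/L. \tag{15}
$$
Take $C_0$ larger than $M$ and than this constant. Statement 1 is trivial when $\varrho\le C_0/L$, so in proving it we may assume $\varrho^\tau>0$.

If no pursuer faces away and $C_0$ is large enough, then $|\phi_i|\le\pi$ on $U$. By (7), $\hat T_i=T_i$ on $U$. In this situation,
$$
D^\tau\subset\mathbb D,\qquad \varrho^\tau\ge\varrho. \tag{16}
$$

*Step 3: two half-planes for each branch.* The convex set $K^\tau=\{x:d(x,\Omega)\le\varrho^\tau\}$ contains $x^\tau$ and misses the open set $D^\tau\cap\operatorname{int}U$. For $\varrho^\tau>0$ this follows from minimality, and for $\varrho^\tau=0$ it follows from (16).

Call $P_i$ *active* if $\hat T_i(x^\tau)=T^\tau(x^\tau)$. Since $x^\tau\notin D^\tau$, some pursuer is active. Let $\chi^\tau$ and $\phi_i^\tau$ be the turn angles of the evader and of $P_i$ at $x^\tau$. Put
$$
e^\tau=e(\chi^\tau),\qquad f_i^\tau=e(\theta_i(0)+\phi_i^\tau),\qquad n_i^\tau=\frac{\alpha_ie^\tau-f_i^\tau}{|\alpha_ie^\tau-f_i^\tau|}.
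$$
By (6), $n_i^\tau$ is the direction of $\nabla(T^\tau-\hat T_i)$ at $x^\tau$. The open wedge
$$
W^\tau=\{y: n_i^\tau\cdot(y-x^\tau)<0\text{ for all active }i\}
$$
misses $K^\tau$. Indeed, if $y$ lay in both sets, then the points of the segment $(x^\tau,y]$ close to $x^\tau$ would lie in $K^\tau\cap D^\tau$.

All the vectors $n_i^\tau$ have a positive inner product with $e^\tau$, so the two extreme ones already define $W^\tau$. Let $\mathcal C^\tau$ be a corresponding set of at most two active pursuers.

*Step 4: the opening.* Let $t_1=\max\{40,\max_i2\pi\kappa_i/\alpha_i\}$. Until time $t_1$, the evader stays in $\mathbb D$ by Lemma 2.

A pursuer that belongs to only one set $\mathcal C^\tau$ performs maneuver $\phi_i^\tau$. A pursuer that belongs to both uses
$$
u_i=\lambda u_i^++(1-\lambda)u_i^-,
$$
where $u_i^\pm$ is the control of maneuver $\phi_i^\pm$. Here $\lambda=(1+w)/2$ on $[0,1]$, and afterwards $\lambda$ equals its mean over $[0,1]$. This rule is admissible and nonanticipative.

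At time $t_1$ the pursuers select a sign. In Case I, put $\tau=+$ and $b=0$. In Case II, we have $\chi^\pm=\pm\pi+O(1/L)$, so Lemma 5 supplies $\tau$ and $b=b^\tau$. In both cases put $\Delta=x_E(t_1)-y_{\chi^\tau}(t_1)$.

Fix a pursuer in $\mathcal C^\tau$, and omit the indices $i$ and $\tau$ where possible. Let $\varepsilon$ be its largest heading error on $[0,t_1]$ relative to maneuver $\phi^\tau$. Let $\Delta_q$ be the error in its nose position at time $t_1$. We claim that
$$
\varepsilon^2+|\Delta_q|^2+|f\cdot\Delta_q|\le Cb/L. \tag{17}
$$

Only a pursuer in both sets has any error. For such a pursuer, $|\phi^+-\phi^-|\le C/L$, and so $\int|u^+-u^-|\,dt\le C/L$. The weight given to the wrong control has integral $t_1b/2$. Therefore
$$
\varepsilon+|\Delta_q|\le C\min\{b,1/L\}.
$$
Moreover, the actual and nominal headings agree until $u^+$ and $u^-$ first differ. From then on, both are within an angle $C/L$ of $f$. Hence $|f\cdot\Delta_q|\le C\varepsilon/L$, and (17) follows.

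*Step 5: guarding the wedge.* Put $T=T^\tau(x^\tau)$. At time $t_1$, the nominal nose and the nominal evader are at
$$
q^*=x^\tau-\alpha(T-t_1)f,\qquad y^*=x^\tau-(T-t_1)e^\tau.
$$
Let $m_0=|\alpha e^\tau-f|=|\alpha f-e^\tau|$. In this configuration $a=(\alpha f-e^\tau)/m_0$, and (8) gives
$$
h_n(q^*,y^*)=n\cdot x^\tau,\qquad \nabla_{x_E}h_n=\frac{\alpha e^\tau}{m_0},\qquad \nabla_qh_n=-\frac f{m_0}.
$$
In particular, the nominal heading $f$ is aligned with $n+\alpha a$. The actual misalignment therefore satisfies $\delta\le\varepsilon+C(|\Delta|+|\Delta_q|)/L$.

Between the nominal and actual configurations, the Hessian of $h_n$ is $O(1/L)$. By Taylor's formula and (17), the bound that Lemma 4 provides at time $t_1$ satisfies
$$
h_0+C\delta^2\le n\cdot x^\tau+\frac\alpha{m_0}\,e^\tau\cdot\Delta+\frac CL\big(|\Delta|^2+b\big). \tag{18}
$$

In Case I, $b=0$ and $\pi-|\chi^\tau|\ge(M-C)/L$. By (11), the last two terms of (18) have a nonpositive sum once $M$ is large enough. This fixes $M$. In Case II, their sum is nonpositive for large $L$ by (12).

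Each pursuer in $\mathcal C^\tau$ now uses the strategy of Lemma 4 with $n=n_i^\tau$. Until capture, the evader remains in $W^\tau$, where $d(\cdot,\Omega)>\varrho^\tau$. Together with (15), this proves statement 1. Together with (16), it proves that the pursuers win and that $V=\varrho$ in statement 2. Capture under (A) follows from Lemma 4.

At most two pursuers were used for each branch. If the evader does not face away, then Case I applies and there is only one branch. ∎

**Remark 1.** In the setting of statement 2, $T_E(x_I)$ equals one of the values $T^\tau(x_I)$ by Lemma 1, so $V=\min_\tau\varrho^\tau$. Since each $F_i$ is convex on $U$, each $\varrho^\tau$ is the value of a convex program. The functions $-F_i$ act locally as heading-dependent versions of the pursuit enclosure functions of [8].

## 6 Sharpness of the Results

### 6.1 Four pursuers can be necessary

An evader that faces away from the goal has two equally good U-turns. Each of them can require its own pair of pursuers.

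**Theorem 2** (Coalitions of size four). Fix parameters $(\alpha,\kappa,r)$ with $\alpha>1$ that satisfy (A) or (B). At arbitrarily long ranges, there are a compact convex goal and an initial state such that four pursuers with these parameters win, but no three of them do.

*Proof.* Let the evader start at the origin with heading $(0,-1)$. For constants $\xi_i,\beta_i$ and large $H$, place $P_i$ at
$$
\big(\xi_i,\ H+r+\alpha(H+\pi+\beta_i/H)\big)
$$
with the same heading. The evader reaches $(\pm2,H)$ at time $H+\pi$, after a half turn. Lemma 1 and (6) give, uniformly for bounded $\xi$,
$$
\begin{aligned}
T_E(\xi,H)&=H+\pi+\frac{(|\xi|-2)^2}{2H}+O(H^{-2}),\\
T_i(\xi,H)&=H+\pi+\frac{\beta_i}H+\frac{(\xi-\xi_i)^2}{2\alpha^2H}+O(H^{-2}).
\end{aligned}
$$

Put $k=1-\alpha^{-2}$ and $\xi=2z/k$, and let $\Omega$ be the segment $\{(2z/k,H):|z|\le1\}$. On $\Omega$, the function $\tfrac12kH(T_E-T_i)$ converges uniformly to $z^2-2|z|$ plus an affine function of $z$. Any affine function can be obtained by choosing $\xi_i$ and $\beta_i$. We choose the limits
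$$
\begin{aligned}
g_1(z)&=z^2-2|z|-10z-2,& g_4(z)&=g_1(-z),\\
g_2(z)&=z^2-2|z|-z+0.21,& g_3(z)&=g_2(-z).
\end{aligned}
$$

We have $g_1>0$ on $[-1,-1/4]$, and $g_2=(z+0.3)(z+0.7)>0$ on $[-1/4,0]$. By symmetry and (2), $\Omega$ misses $\mathbb D$ for large $H$. By (3), $x_I$ is closer to the origin than to any $p_i$. Each pursuer points at the origin up to an angle $O(1/H)$, so none faces away from $x_I$. Thus the four pursuers win by Theorem 1.

At $z=-1/2,\,-1/10,\,1/10,\,1/2$, the only positive function is $g_1,g_2,g_3,g_4$, respectively, and the other three are negative. If any pursuer is removed, the corresponding point of $\Omega$ belongs to the dominance region against the remaining three, and the evader wins. ∎

### 6.2 The acceleration and heading conditions

**Theorem 3** (Necessity of the conditions). Consider one pursuer with $\alpha>1$ and $r=0$ that starts at $(L,0)$, where $L$ is large. In each of the following cases, there is a half-plane goal with $\varrho>0$ that the evader reaches against every pursuer strategy.

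1. The pursuer points at the evader, and $\alpha^2/\kappa<1$.
2. The pursuer points directly away from the evader, and $\kappa$ is arbitrary. In this case one can take $\varrho\ge c/L$.

*Proof.* We first locate the dominance region and then give an evader strategy that leaves it.

Let $x^*=L/(\alpha+1)+O(1)$ solve $T_1(x^*,0)=x^*$, and put $X=L-x^*$. For $\xi>0$, the final segment of the pursuer's shortest path to $(x^*,\xi)$ starts at a nonnegative ordinate. Its horizontal extent is at least $X-\kappa\ge x^*$. Hence
$$
\alpha\,\partial_\xi T_1(x^*,\xi)\le\frac{\xi}{|(x^*,\xi)|}.
$$
Integration and symmetry give $T_1(x^*,\xi)\le|(x^*,\xi)|\le T_E(x^*,\xi)$ for all $\xi$. The set $\mathbb D$ is path connected by Definition 1, so it lies to the left of the vertical line through $(x^*,0)$. It suffices to show that the evader can pass this line by a positive distance that does not depend on the pursuer's strategy.

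*Statement 1.* Here $x^*=L/(\alpha+1)$, and capture is impossible before time $x^*$. Choose $s_0>0$ so small that $\sin2s_0>s_0$ and
$$
1-\cos s>\frac{\alpha^2s^2}{2\kappa}\qquad(s_0\le s\le2s_0). \tag{19}
$$
The evader drives straight until time $x^*-s_0$. Let $\eta\ge0$ be the horizontal distance that the pursuer has lost by then, compared with driving straight. Fix a small $\eta_0>0$, which may depend on $L$.

If $\eta\ge\eta_0$, the evader continues straight. It cannot be captured before its abscissa reaches $x^*+\eta_0/(\alpha+1)$.

If $\eta<\eta_0$, the evader turns left for time $2s_0$. The pursuer's heading is Lipschitz in time, so its heading error and its ordinate at time $x^*-s_0$ tend to zero uniformly as $\eta_0\to0$. After a further time $s$, its ordinate is therefore at most $\alpha^2s^2/(2\kappa)+o(1)$. For small $\eta_0$, (19) excludes capture for $s\in[s_0,2s_0]$. The evader thus reaches the abscissa $x^*-s_0+\sin2s_0>x^*$.

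*Statement 2.* By Lemma 1,
$$
\alpha x^*=X+\kappa\pi+2\kappa\arctan(\kappa/X)=X+\kappa\pi+2\kappa^2/X+O(L^{-3}). \tag{20}
$$
The evader drives straight until time $t_1=40\kappa/\alpha$. Apply statement 2 of Lemma 5 to the pursuer, in its own units and with $\chi^\pm=\pm\pi$. For some sign $\tau$, its position at time $t_1$ is $p^\tau+\Delta$, where
$$
p^\tau=(L-\alpha t_1+\kappa\pi,\ 2\tau\kappa)
$$
and the first component of $\Delta$ is at least $c|\Delta|^2$.

Put $\zeta=\kappa/\alpha^2$ and $y=(x^*+\zeta^2/(2L),\,-\tau\zeta)$. The direction from $y$ to $p^\tau$ is within an angle $O(1/L)$ of $(1,0)$. By convexity of the norm,
$$
|p^\tau+\Delta-y|\ge|p^\tau-y|+c|\Delta|^2-C|\Delta|/L\ge|p^\tau-y|-C/L^2.
$$
Expanding $|p^\tau-y|$ and using (20), we find that the pursuer cannot reach $y$ before time
$$
x^*+\frac{2\zeta^2}{x^*}-\frac{\zeta^2}{2L}-O(L^{-2}).
$$
The evader can reach $y$ at time
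$$
x^*+\frac{\zeta^2}{2x^*}+\frac{\zeta^2}{2L}+O(L^{-2}),
$$
which is earlier because $x^*<L$. By Lemma 2, applied to the state at time $t_1$, the evader reaches $y$ safely. The half-plane to the right of $y$ is the required goal. ∎

## 7 Conclusion

We determined the winner and the value of the two-car reach-avoid game with one evader and a convex goal, for faster pursuers that satisfy Assumption 1, start at long range, and do not face away from the interception point. In this setting, the evader gains nothing over open-loop play. A task allocation scheme such as that of [8] can then use exact subgame outcomes, provided that it considers coalitions of up to four pursuers.

We have not computed the threshold $L_0$. When a pursuer faces away from the interception point, we have determined the value only up to $O(1/L)$. Short ranges, equal speeds and nonconvex goals are not covered.
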